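\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,cite}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\define}[1]{\textbf{#1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Mc}{\mathbb{M}_{\mathrm{cpt}}}
\newcommand{\gw}{\mathsf{GW}}
\newcommand{\pgw}{\mathsf{PGW}}
\newcommand{\rg}{\mathsf{R}}
\newcommand{\dis}{\mathsf{dis}}
\newcommand{\del}{\mathsf{del}}
\newcommand{\diam}{\mathsf{diam}}
\newcommand{\bb}{\mathsf{b}}
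\newcommand{\cc}{\mathsf{c}}
\newcommand{\sens}{\mathsf{s}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\T}{\mathsf{T}}

\title{Robustness and topology determine each other for partial Gromov-Wasserstein metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gromov-Wasserstein (GW) distances compare metric measure spaces by matching all of their mass, so a little contamination can change them arbitrarily. Chhoa et al.\ introduced a robust partial GW distance and stated that it is a metric, has the GW topology, and is stable under contamination. In this article we determine how far these properties can be combined. For every $p\in[1,\infty]$ and every metric $\cc$ on probability measures that satisfies the data processing inequality, we construct a GW-type metric on Polish metric measure spaces which is $1$-Lipschitz with respect to $\cc$. Our main theorem concerns its topology on compact spaces, for $p<\infty$ and mildly regular $\cc$: this topology can be induced by a metric that is robust against a divergence $\bb$ if and only if $\bb$-small perturbations are $\cc$-small. In particular, the GW topology tolerates exactly the perturbations with uniformly small log-likelihood ratio, and a continuum of distinct topologies lies between it and the Gromov-weak topology. We also find all coincidences between the topologies for different $p$. For the distance of Chhoa et al., we prove an optimal bound under arbitrary contamination and correct two statements: it is a metric exactly when $p\geq2$, and its topology is the Gromov-weak one.
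\end{abstract}

\section{Introduction}

Comparing two shapes or networks usually starts with a matching between their points. If the objects are modeled as metric spaces with probability measures, M\'emoli's \textit{Gromov-Wasserstein (GW) distance} \cite{memoli} selects a matching by solving
\begin{equation}\label{eq:gw}
\gw_p(X,Y)=\inf_\pi\left(\iint|d_X(x,x')-d_Y(y,y')|^p\,d\pi(x,y)\,d\pi(x',y')\right)^{1/p}
\end{equation}
over couplings $\pi$ of the two measures. A coupling has to match all of the mass, so one distant outlier can dominate \eqref{eq:gw}. This has led to a number of partial and unbalanced variants \cite{chapel,sejourne,kong,bai,gong,oliver}.

Starting from the partial problem of Chapel et al.\ \cite{chapel} and a construction of Raghvendra et al.\ \cite{rsz}, Chhoa et al.\ \cite{chhoa} defined the \textit{robust partial GW distance} $\pgw_p^k$. Their main results are three statements about compact spaces. First, $\pgw_p^k$ is a metric \cite[Corollary 4.6]{chhoa}. Second, for $p<\infty$ it has the same topology as $\gw_p$ \cite[Theorem 4.8]{chhoa}. Third, it changes by at most $\eps$ when a measure $\mu$ is replaced by a measure $\nu\leq(1+\eps)\mu$ \cite[Corollary 4.12]{chhoa}.

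We ask how much robustness a metric with a prescribed topology can have, and we answer this exactly for a large family of topologies that includes the GW topology. The answer shows that no metric has both the second and the third property above. It also gives the best possible replacement for each when the other is kept.

\paragraph{Main Contributions and Outline.} In Section \ref{sec:basics} we measure the size of a perturbation by a \textit{divergence}, meaning any quantity that satisfies the data processing inequality. A divergence that is a metric and meets three regularity conditions is called a \textit{contamination metric}. Examples are the total variation norm $\V$ and Thompson's metric $\T(\mu,\nu)=\|\log(d\nu/d\mu)\|_\infty$.

In Section \ref{sec:metric} we attach to each contamination metric $\cc$ and each $p\in[1,\infty]$ a distance $\rg_p^\cc$. Theorem \ref{thm:metric} shows that it is a metric, with no compactness or moment assumption. It is dominated by $\gw_p/k$ and by $\cc$, and at small scales it is the largest such metric up to a factor of $10$. The choice $\cc=\V$ gives the auxiliary distance $\mathsf{mPGW}_p^k$ of \cite{chhoa}. Theorem \ref{thm:pgw} treats $\pgw_p^k$ itself. It is a metric if and only if $p\geq2$, and for $p<2$ we find the exact inequality that replaces the triangle inequality. We also find its optimal Lipschitz constant under arbitrary contamination.

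Section \ref{sec:topology} studies the topology $\tau_p^\cc$ that $\rg_p^\cc$ induces on compact spaces. Our main result is Theorem \ref{thm:main}:
\begin{quote}
\textit{For $p<\infty$ and any divergence $\bb$, the topology $\tau_p^\cc$ is induced by some $\bb$-robust metric if and only if $\bb(\mu_n,\nu_n)\to0$ always implies $\cc(\mu_n,\nu_n)\to0$.}
\end{quote}
The competing metric is arbitrary and need not be built from couplings. Thus $\rg_p^\cc$ tolerates every kind of contamination that its topology permits, and $\tau_p^\cc$ determines $\cc$ up to uniform equivalence. The two extreme cases are identified in Theorem \ref{thm:extremes}. The metric $\rg_p^\T$ has the GW topology, with a sharp H\"older comparison, whereas $\rg_p^\V$ and $\pgw_p^k$ have the Gromov-weak topology. Corollary \ref{cor:main} gives a continuum of topologies in between. Theorem \ref{thm:exponent} completes the classification by letting $p$ vary, including $p=\infty$.

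\section{Basics of Contamination Metrics}\label{sec:basics}

We fix notation and then derive the consequences of data processing on which all later proofs rest.

\subsection{Measure Theory Background}

\paragraph{Measures and kernels.} Measurable spaces are standard Borel, and metrics on collections of measures or of spaces may take the value $\infty$. We write $\P(\Omega)$ for the probability measures on $\Omega$, $|m|$ for the total mass of $m$, and $\mu\wedge\nu$ for the minimum of two measures. The law on $\{0,1\}$ with mass $t$ at $1$ is $B_t$. A kernel $K$ is \define{Markov} if each $K(x,\cdot)$ has mass one and \define{sub-Markov} if each has mass at most one. We put $K\mu=\int K(x,\cdot)\,d\mu(x)$.

\paragraph{Metric measure spaces.} A \define{pmm-space} $X=(X,d_X,\mu_X)$ is a complete separable metric space with a Borel probability measure. Two pmm-spaces are \define{isomorphic} if there is a measure-preserving isometry between their supports. Let $\M$ be the set of isomorphism classes and $\Mc$ the subset with compact support. We write $X_\nu=(X,d_X,\nu)$ and denote the one-point space by $\star$. The distance $\gw_p$ satisfies the triangle inequality \cite{memoli,sturm}, and
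\[
\gw_p(X,\star)=\diam_p(X):=\|d_X\|_{L^p(\mu_X\otimes\mu_X)}.
\]

We say that $X_n\to X$ \define{Gromov-weakly} if, for every $j$, the law of the distance matrix of $j$ independent samples from $X_n$ converges weakly to the corresponding law for $X$.

\begin{theorem}[{\cite[Section $3\frac12.5$]{gromov}, \cite[Theorem 5]{gpw}}]\label{thm:gpw}
\leavevmode
\begin{enumerate}[(A)]
\item The laws of the distance matrices determine a pmm-space up to isomorphism.
\item $X_n\to X$ Gromov-weakly if and only if there are $\eta_n\to0$, isometric embeddings of $X_n$ and $X$ into metric spaces $(Z_n,d_n)$, and couplings $\gamma_n$ of $\mu_{X_n}$ and $\mu_X$ with $\gamma_n(d_n>\eta_n)\leq\eta_n$.
\end{enumerate}
\end{theorem}

\paragraph{Subcouplings.} A \define{subcoupling} of $X$ and $Y$ is a nonnegative measure $\pi$ on $X\times Y$ with marginals $\pi_X\leq\mu_X$ and $\pi_Y\leq\mu_Y$. It extends to a coupling by adding a multiple of $(\mu_X-\pi_X)\otimes(\mu_Y-\pi_Y)$. Its \define{distortion} is $\dis_p(\pi)=\|d_X-d_Y\|_{L^p(\pi\otimes\pi)}$, and
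\begin{equation}\label{eq:scaling}
\dis_p(t\pi)=t^{2/p}\dis_p(\pi)\qquad(t>0).
\end{equation}

\subsection{Measuring Contamination}

\begin{definition}[Divergences and Contamination Metrics]
A \define{divergence} $\bb$ assigns a number in $[0,\infty]$ to each pair of probability measures on a common space, so that $\bb(\mu,\mu)=0$ and $\bb(K\mu,K\nu)\leq\bb(\mu,\nu)$ for all Markov kernels $K$. A \define{monotone metric} is a divergence that is a metric on each $\P(\Omega)$. A monotone metric $\cc$ is a \define{contamination metric} if:
\begin{enumerate}[({C}1)]
\item $\cc(\mu,\nu)$ is the supremum of $\cc(K\mu,K\nu)$ over Markov kernels into finite sets;
\item for finite $\Omega$, the balls $\{\nu:\cc(\mu,\nu)\leq r\}$ are closed convex subsets of $\mathbb{R}^\Omega$;
\item the function $\omega(t):=\cc(B_{1/2},B_{t/2})$ tends to $0$ as $t\uparrow1$.
\end{enumerate}
For two divergences we write $\cc\preceq\bb$ if $\bb(\mu_n,\nu_n)\to0$ implies $\cc(\mu_n,\nu_n)\to0$, where the underlying space may vary with $n$. We write $\cc\sim\bb$ if also $\bb\preceq\cc$.
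\end{definition}

\begin{example}\label{ex:metrics}
The total variation norm $\V(\mu,\nu)=2(1-|\mu\wedge\nu|)$ and the Hellinger distance are contamination metrics. So is Thompson's metric \cite{thompson},
\[
\T(\mu,\nu)=\inf\{s\geq0:e^{-s}\mu\leq\nu\leq e^s\mu\}.
\]
More generally, let $0<\alpha\leq1$ and $h_\alpha(u)=(\log(e/u))^\alpha$. With the convention $\infty-\infty=0$, put
\[
\T_\alpha(\mu,\nu)=\sup_{0\leq\phi\leq1}\Big|h_\alpha\Big(\int\phi\,d\mu\Big)-h_\alpha\Big(\int\phi\,d\nu\Big)\Big|.
\]
Then $\T_\alpha\leq\T_\beta\leq\T_1=\T$ for $\alpha\leq\beta$, which gives (C3). A test function $\phi$ is a kernel into $\{0,1\}$, which gives data processing and (C1). Each $\phi$ confines $\int\phi\,d\nu$ to a closed interval, which gives (C2).
\end{example}

\subsection{The Cost of Deleting Mass}

Partial matchings discard mass, so we need to compare subprobability measures. As is usual in partial transport \cite{cm,chapel}, we add an extra point $\partial$. We also place half a unit of mass on it in advance, since otherwise every deletion would have infinite $\T$-cost.

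\begin{definition}[Deletion Cost]
Let $\cc$ be a monotone metric. For subprobability measures $m,m'$ on $\Omega$, put
\[
\bar m=\tfrac12m+(1-\tfrac12|m|)\delta_\partial\in\P(\Omega\sqcup\{\partial\}),\qquad\bar\cc(m,m')=\cc(\bar m,\bar m').
\]
For $\mu\in\P(\Omega)$ and measurable $f:\Omega\to[0,1]$, the \define{deletion cost} is $\ell_\mu(f)=\bar\cc(\mu,f\mu)$.
\end{definition}

For $\cc=\V$ we get $\ell_\mu(f)=1-\int f\,d\mu$. For $\cc=\T$ we get $\ell_\mu(f)=\|\log f\|_{L^\infty(\mu)}$, because the likelihood ratio at $\partial$ is $2-\int f\,d\mu\leq1/\int f\,d\mu$.

\begin{lemma}\label{lem:del}
The following hold for every monotone metric $\cc$.
\begin{enumerate}[(A)]
\item $\bar\cc$ is a metric, and sub-Markov kernels do not increase it.
\item $\ell_\mu(fg)\leq\ell_\mu(f)+\ell_\mu(g)$. If $f\leq g$, then $\ell_\mu(g)\leq\ell_\mu(f)$.
\item $\ell_\mu(f)\geq\omega(\int f\,d\mu)$, with equality for constant $f$. The function $\omega$ is nonincreasing on $[0,1]$ and positive on $[0,1)$.
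\item $\bar\cc(\mu,\mu\wedge\nu)\leq\cc(\mu,\nu)\leq2\bar\cc(\mu,\mu\wedge\nu)+2\bar\cc(\nu,\mu\wedge\nu)$ for $\mu,\nu\in\P(\Omega)$.
\item If $m\leq\mu\in\P(\Omega)$ and $|m|\geq1/2$, then $\cc(\mu,m/|m|)\leq3\bar\cc(\mu,m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(A) The map $m\mapsto\bar m$ is injective. Extend a sub-Markov kernel $K$ by fixing $\partial$ and sending all missing mass to $\partial$. The extension is Markov and maps $\bar m$ to $\overline{Km}$.

(B) Multiplication by $f$ is a sub-Markov kernel, so $\bar\cc(f\mu,fg\mu)\leq\ell_\mu(g)$. The triangle inequality gives the first claim. For the second, let $\eta=1-\int f\,d\mu$, which we may assume positive, and put $v=(g-f)/(1+\eta-f)\in[0,1]$. Consider the Markov kernel
\[
x\mapsto(1-v(x))\delta_x+v(x)\delta_\partial,\qquad\partial\mapsto v\mu+(1-|v\mu|)\delta_\partial.
\]
It fixes $\bar\mu$. The image of $\overline{f\mu}$ restricts on $\Omega$ to $\frac12\big((1-v)f+(1+\eta)v\big)\mu=\frac12g\mu$, so it equals $\overline{g\mu}$.

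(C) Mapping $\Omega$ to a point gives the inequality. For constant $f$, the kernel that sends this point to $\mu$ gives the reverse inequality. Monotonicity of $\omega$ now follows from (B), and positivity holds because $\cc$ is a metric.

(D) Choose $A$ with $\mu\wedge\nu=\nu|_A+\mu|_{A^c}$. Send $x$ to $\frac12\mathbf{1}_A(x)\delta_x+\frac12\mu|_{A^c}$ and put the remaining mass at $\partial$. This kernel maps $(\mu,\nu)$ to $(\bar\mu,\overline{\mu\wedge\nu})$, which proves the first inequality. Next, fix the points of $\Omega$ and send $\partial$ to $\mu$, or to $\nu$. This shows that $\mu$ and $\nu$ both lie within $\bar\cc(\mu,\nu)$ of $(\mu+\nu)/2$. Hence $\cc(\mu,\nu)\leq2\bar\cc(\mu,\nu)$, and the second inequality follows from the triangle inequality for $\bar\cc$.

(E) Put $\mu_u=(1-u)\mu+um/|m|$ and $b=|m|/2\in[\frac14,\frac12]$. Sending $\partial$ to $\mu_u$ gives
\[
\cc(\mu_{u/2},\mu_{b+(1-b)u})\leq\bar\cc(\mu,m)\qquad(0\leq u\leq1).
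\]
For $u=0,2b,1$, this bounds the distances within the pairs $(\mu_0,\mu_b)$, $(\mu_b,\mu_{b'})$ and $(\mu_{1/2},\mu_1)$, where $b'=3b-2b^2>\frac12$. Resampling from $\mu_b$ with a suitable probability maps the middle pair to $(\mu_b,\mu_{1/2})$. Add the three bounds.
\end{proof}

Parts (B)--(D) give $\omega(1-\V/2)\leq\cc\leq4\omega(e^{-\T})$. Every contamination metric therefore satisfies
\begin{equation}\label{eq:sandwich}
\V\preceq\cc\preceq\T.
\end{equation}

\section{Metric Properties of Robust GW Distances}\label{sec:metric}

We fix $k>0$ for the rest of the article. It sets the rate of exchange between distortion and deletion, and it does not affect any topology.

\subsection{A Metric for Every Contamination Model}

\begin{definition}[$\cc$-Robust Gromov-Wasserstein Distance]
Let $\cc$ be a monotone metric and $p\in[1,\infty]$. For a subcoupling $\pi$ of $X$ and $Y$, put $\del_\cc(\pi)=\max\{\bar\cc(\mu_X,\pi_X),\bar\cc(\mu_Y,\pi_Y)\}$. The \define{$\cc$-robust GW distance} is
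\[
\rg_p^\cc(X,Y)=\inf_\pi\max\big\{\del_\cc(\pi),\ \dis_p(\pi)/k\big\}.
\]
\end{definition}

Since $\del_\V(\pi)=1-|\pi|$, the distance $\rg_p^\V$ is $\mathsf{mPGW}_p^k$ of \cite[Definition 4.4]{chhoa}. The distance $\rg_p^\T(X,Y)$ is the infimum of all $s$ for which some $\pi$ satisfies
\begin{equation}\label{eq:thompson}
e^{-s}\mu_X\leq\pi_X\leq\mu_X,\qquad e^{-s}\mu_Y\leq\pi_Y\leq\mu_Y,\qquad\dis_p(\pi)\leq ks.
\end{equation}

\begin{theorem}[Metric Properties of $\rg_p^\cc$]\label{thm:metric}
Let $\cc$ be a monotone metric and $p\in[1,\infty]$.
\begin{enumerate}[(A)]
\item $\rg_p^\cc$ is a metric on $\M$, and convergence in it implies Gromov-weak convergence.
\item The metric $D=\rg_p^\cc$ satisfies
\begin{equation}\label{eq:two}
D(X,Y)\leq\gw_p(X,Y)/k\quad\text{and}\quad D(X_\mu,X_\nu)\leq\cc(\mu,\nu)
\end{equation}
for all $X,Y$ and all $\mu,\nu\in\P(X)$. In particular, it is finite on $\Mc$.
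\item Every pseudometric $D$ on $\M$ or on $\Mc$ that satisfies \eqref{eq:two} obeys $D(X,Y)\leq10\,\rg_p^\cc(X,Y)$ whenever $\rg_p^\cc(X,Y)<\omega(1/2)$.
\end{enumerate}
\end{theorem}

The triangle inequality comes from composing subcouplings so that their deletions act independently.

\begin{lemma}[Gluing Lemma for Subcouplings]\label{lem:glue}
Let $\pi$ be a subcoupling of $X,Y$ and $\sigma$ a subcoupling of $Y,Z$. There is a subcoupling $\gamma$ of $X,Z$ with
\[
\dis_p(\gamma)\leq\dis_p(\pi)+\dis_p(\sigma),\qquad\del_\cc(\gamma)\leq\del_\cc(\pi)+\del_\cc(\sigma).
\]
\end{lemma}

\begin{proof}
Since $\pi_Y,\sigma_Y\leq\mu_Y$, disintegration gives sub-Markov kernels with $\pi=K(y,dx)\mu_Y(dy)$ and $\sigma=L(y,dz)\mu_Y(dy)$. Let $\Xi=K(y,dx)L(y,dz)\mu_Y(dy)$ and let $\gamma$ be its marginal on $X\times Z$. The marginals of $\Xi$ on $X\times Y$ and $Y\times Z$ are at most $\pi$ and $\sigma$. So $\gamma$ is a subcoupling, and Minkowski's inequality in $L^p(\Xi\otimes\Xi)$ bounds its distortion. Moreover $\pi_X=K\mu_Y$ and $\gamma_X=K\sigma_Y$. By Lemma \ref{lem:del}(A),
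\[
\bar\cc(\mu_X,\gamma_X)\leq\bar\cc(\mu_X,\pi_X)+\bar\cc(K\mu_Y,K\sigma_Y)\leq\del_\cc(\pi)+\del_\cc(\sigma).
\]
The $Z$-marginal is handled in the same way, using $\sigma_Z=L\mu_Y$ and $\gamma_Z=L\pi_Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:metric}]
(B) Couplings have $\del_\cc=0$, which gives the first bound. For the second, place $\mu\wedge\nu$ on the diagonal and use Lemma \ref{lem:del}(D).

(A) Symmetry is clear, Lemma \ref{lem:glue} gives the triangle inequality, and isomorphic spaces are at distance zero by (B). Suppose $\rg_p^\cc(X_n,X)\to0$. By Lemma \ref{lem:del}(C), there are subcouplings with $|\pi_n|\to1$ and $\dis_p(\pi_n)\to0$. Extend them to couplings $\gamma_n$. Then $d_{X_n}-d_X\to0$ in probability under $\gamma_n\otimes\gamma_n$. Drawing $j$ independent pairs from $\gamma_n$ thus gives two distance matrices whose difference tends to zero in probability. Hence $X_n\to X$ Gromov-weakly. Applied to a constant sequence, this and Theorem \ref{thm:gpw}(A) give non-degeneracy.

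(C) Let $\rg_p^\cc(X,Y)<r<\omega(1/2)$ and choose $\pi$ with $\del_\cc(\pi)\leq r$ and $\dis_p(\pi)\leq kr$. Lemma \ref{lem:del}(C) gives $|\pi|>1/2$. Let $\mu',\nu'$ be the marginals of $\pi/|\pi|$. By Lemma \ref{lem:del}(E) and \eqref{eq:scaling},
\[
D(X,Y)\leq\cc(\mu_X,\mu')+\gw_p(X_{\mu'},Y_{\nu'})/k+\cc(\nu',\mu_Y)\leq3r+4r+3r.\qedhere
\]
\end{proof}

\subsection{Sharp Inequalities for \texorpdfstring{$\pgw_p^k$}{PGW}}

The main distance of \cite{chhoa} uses normalized subcouplings. Let $\pgw_{\eps,p}(X,Y)$ be the infimum of $\dis_p(\gamma)$ over $\gamma\in\P(X\times Y)$ with $\gamma_X\leq(1+\eps)\mu_X$ and $\gamma_Y\leq(1+\eps)\mu_Y$. It is nonincreasing in $\eps$, and finite for $\eps>0$. Then
\[
\pgw_p^k(X,Y)=\inf\Big\{\frac{\eps}{1+\eps}:\pgw_{\eps,p}(X,Y)\leq k\eps\Big\}\in[0,1).
\]
For $s\in[0,1)$ and $t\geq0$, we set
\[
a=\frac2p,\qquad\varphi(s)=s(1-s)^{a-1},\qquad\Phi(s,t)=\max\Big\{s,\frac{t}{t+(1-s)^a}\Big\}.
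\]
Note that $\Phi(s,t)=s$ if and only if $t\leq\varphi(s)$.

\begin{theorem}[Sharp Inequalities for $\pgw_p^k$]\label{thm:pgw}
Let $p\in[1,\infty]$ and write $P=\pgw_p^k$.
\begin{enumerate}[(A)]
\item $\frac12\rg_p^\V\leq P\leq\frac43\rg_p^\V$ on $\M$.
\item If $p\geq2$, then $P$ is a metric on $\M$. If $p<2$ and $\delta_1,\delta_2>0$ have sum $s<1$, then
\[
\sup\{P(X,Z):P(X,Y)\leq\delta_1,\ P(Y,Z)\leq\delta_2\}=\Phi\big(s,\varphi(\delta_1)+\varphi(\delta_2)\big)>s,
\]
and the supremum is approached by finite ultrametric spaces.
\item For all $X,Y$ and $\mu,\nu\in\P(Y)$,
\[
|P(X,Y_\mu)-P(X,Y_\nu)|\leq\max\{1,2/p\}\cdot\tfrac12\V(\mu,\nu),
\]
and the constant is optimal.
\end{enumerate}
\end{theorem}

\begin{remark}
For $p=1$ and $\delta_1=\delta_2=1/4$, the supremum in (B) is $3/5$. Part (B) corrects \cite[Corollary 4.6]{chhoa}. The proof given there relies on \cite[Proposition 3.13]{chhoa}, which uses the exponent $1$ in place of $2/p$ in \eqref{eq:scaling}. Part (C) bounds the effect of a Huber contamination $(1-\delta)\mu+\delta\mu'$ by $\max\{1,2/p\}\delta$ for arbitrary $\mu'$. By comparison, \cite[Corollary 4.13]{chhoa} assumes $\mu'\leq L\mu$ and states the bound $(L-1)\delta$.
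\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:pgw}]
We use two consequences of \eqref{eq:scaling}.
\begin{enumerate}[(i)]
\item If $P(X,Y)<\delta<1$, some subcoupling has mass $1-\delta$ and distortion at most $k\varphi(\delta)$. Indeed, for $\eps=\delta/(1-\delta)$ monotonicity gives $\pgw_{\eps,p}(X,Y)<k\eps$. Multiply an admissible $\gamma$ of distortion at most $k\eps$ by $1-\delta$.
\item If a subcoupling has $|\pi|\geq1-s>0$ and $\dis_p(\pi)\leq kt$, then $P(X,Y)\leq\Phi(s,t)$. Indeed, $\pi/|\pi|$ is admissible for every $\eps\geq s/(1-s)$ and has distortion at most $kt(1-s)^{-a}$.
\end{enumerate}

(A) If $\rg_p^\V<s<1$, then (ii) gives $P\leq\Phi(s,s)\leq\frac43s$, because $s+(1-s)^a\geq s+(1-s)^2\geq\frac34$. If $P<\delta\leq\frac12$, then (i) gives $\rg_p^\V\leq2\delta$. The remaining cases are trivial, since both distances are at most $1$.

(B) Lemma \ref{lem:glue} with $\cc=\V$, together with (i), (ii) and continuity, gives
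\[
P(X,Z)\leq\Phi\big(s,\varphi(\delta_1)+\varphi(\delta_2)\big)
\]
whenever $P(X,Y)\leq\delta_1$, $P(Y,Z)\leq\delta_2$ and $s=\delta_1+\delta_2<1$. For $p\geq2$ the ratio $\varphi(\delta)/\delta$ is nondecreasing. So $\varphi(\delta_1)+\varphi(\delta_2)\leq\varphi(s)$ and the bound equals $s$. This proves the triangle inequality, and non-degeneracy follows from (A). For $p<2$ the ratio is strictly decreasing, so the bound exceeds $s$ when $\delta_1,\delta_2>0$.

To prove sharpness for $p<2$, fix $t_1>0$ and $t_2\geq0$. Put $t=t_1+t_2$, $\Gamma_i=kt_i(1-s)^{-a}$ and $\Gamma=\Gamma_1+\Gamma_2$. Let $U_n(\lambda_0,\lambda_1,\lambda_2)$ consist of three blocks of $n$ points, carrying uniform measures of total masses $1-s$, $\delta_1$ and $\delta_2$. Distinct points in blocks $i$ and $j$, possibly with $i=j$, are at distance $\max\{\lambda_i,\lambda_j\}$. This is an ultrametric. Take
\[
X=U_n(\Gamma,3\Gamma,3\Gamma),\qquad Y=U_n(\Gamma+\Gamma_1,4\Gamma,3\Gamma),\qquad Z=U_n(2\Gamma,4\Gamma,4\Gamma).
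\]
Match $X$ to $Y$ identically on blocks $0$ and $2$, and $Y$ to $Z$ identically on blocks $0$ and $1$. Only pairs inside block $0$ are distorted, so the distortions are at most $kt_1$ and $kt_2$. By (ii),
\[
P(X,Y)\leq\Phi(\delta_1,t_1),\qquad P(Y,Z)\leq\Phi(\delta_2,t_2).
\]
Distances in $X$ lie in $\{0,\Gamma,3\Gamma\}$, while nonzero distances in $Z$ lie in $\{2\Gamma,4\Gamma\}$. Two independent samples from a probability measure $\gamma_Z\leq(1+\eps)\mu_Z$ coincide with probability at most $(1+\eps)/n$. Hence $\pgw_{\eps,p}(X,Z)^p\geq\Gamma^p(1-(1+\eps)/n)$. For fixed $\eps<\Gamma/k$ this exceeds $(k\eps)^p$ when $n$ is large, so
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}P(X,Z)\geq\frac{\Gamma}{k+\Gamma}=\frac{t}{t+(1-s)^a}.
\end{equation}
The choice $t_i=\varphi(\delta_i)$ finishes the proof of (B).

(C) Put $\eta=\frac12\V(\mu,\nu)$ and $A=\max\{1,a\}$, and let $\delta>P(X,Y_\mu)$. By symmetry it suffices to prove $P(X,Y_\nu)\leq\delta+A\eta$, and we may assume $\delta+A\eta<1$. Glue the subcoupling from (i) to the diagonal copy of $\mu\wedge\nu$. By (ii), $P(X,Y_\nu)\leq\max\{\delta+\eta,\beta\}$, where
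\begin{equation}\label{eq:beta}
\beta=\frac{\delta}{\delta+(1-\delta)\big(1-\frac{\eta}{1-\delta}\big)^a}\leq\frac{\delta}{1-A\eta}.
\end{equation}
Here we used $(1-x)^a\geq1-Ax$ on $[0,1)$. Since $\beta\leq1$, it follows that $\beta\leq\delta+A\eta$.

For optimality when $p<2$, use the construction above with $\delta_1=\delta$, $\delta_2=\eta$, $t_1=\varphi(\delta)$ and $t_2=0$. Then $Y$ and $Z$ are given by two measures at $\V$-distance $2\eta$ on one space with four blocks. By \eqref{eq:lower} and \eqref{eq:beta},
\[
\liminf_{n\to\infty}\big(P(X,Z)-P(X,Y)\big)\geq\beta-\delta=a\delta\eta+o(\eta).
\]
Let $\eta\to0$ and then $\delta\to1$. When $p\geq2$, take $X=\star$, $Y=\{0,1\}$, $\mu=B_0$ and $\nu=B_\eta$ with $\eta<1/2$. If $\eps/(1+\eps)<\eta$, every admissible measure gives both points a mass bounded away from zero. So $P(\star,Y_\nu)\to\eta$ as $d_Y(0,1)\to\infty$, whereas $P(\star,Y_\mu)=0$.
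\end{proof}

\subsection{Related Work}

\paragraph{Partial matchings.} Balancing discarded mass against transport cost is the idea behind the Prokhorov metric, and we take its $L^p$ form from \cite{rsz,chhoa}. For $\cc=\V$, the conclusion of Lemma \ref{lem:glue} appears in the proof of \cite[Theorem 4.5]{chhoa}. Gong, Nietert and Goldfeld \cite[Proposition 2.1]{gong} prove a version for the quadratic Euclidean problem and use it to obtain minimax estimation rates under total variation contamination. Two-sided density bounds like those in \eqref{eq:thompson} define the symmetrized distance of \cite{chhoa}, for which \cite[Theorem 3.10]{chhoa} gives an approximate triangle inequality. The distance $\rg_\infty^\V$ is a form of Gromov's box distance, which L\"ohr \cite{lohr} showed to be equivalent to the Gromov-Prokhorov metric. The case $p=\infty$ of Theorem \ref{thm:extremes}(A) is therefore essentially known.

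\paragraph{Penalized and conic formulations.} Marginal errors are penalized by total variation in \cite{bai} and by relative entropy in \cite{sejourne,kong}. Robustness bounds for the conic GW distance are proved in \cite{oliver}. De Ponti and Mondino \cite{dm} build a family of metrics from entropy-transport problems and show that the regular members all induce weak measured-Gromov convergence. Theorem \ref{thm:metric}(C) describes $\rg_p^\cc$ as an approximate infimal convolution; see \cite{dst} for a different notion of infimal convolution of distances. Requiring monotonicity under Markov kernels is classical \cite{cencov}. We know of no earlier result that recovers the contamination model from the topology.

\section{Topology and Robustness}\label{sec:topology}

From now on $\cc$ and $\cc'$ are contamination metrics, and $\tau_p^\cc$ is the topology induced by $\rg_p^\cc$ on $\Mc$. The definition of $\rg_p^\cc$ and H\"older's inequality give
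\begin{equation}\label{eq:easy}
\cc\preceq\cc'\ \text{ and }\ p\leq q\leq\infty\quad\Longrightarrow\quad\tau_p^\cc\subset\tau_q^{\cc'}.
\end{equation}

\subsection{Topological Equivalence}

By \eqref{eq:sandwich}, every $\tau_p^\cc$ lies between $\tau_p^\V$ and $\tau_p^\T$. We identify these two first.

\begin{theorem}[The Extreme Topologies]\label{thm:extremes}
\leavevmode
\begin{enumerate}[(A)]
\item For every $p\in[1,\infty]$, convergence in $\rg_p^\V$, convergence in $\pgw_p^k$ and Gromov-weak convergence coincide on $\M$.
\item Let $p<\infty$, let $X,Y$ have finite $p$-diameter, and put $s=\rg_p^\T(X,Y)$. Then
\[
ks\leq\gw_p(X,Y)\leq ks+(2\sinh2s)^{1/p}\big(\diam_p(X)+ks\big).
\]
In particular, $\tau_p^\T$ is the $\gw_p$ topology. The H\"older exponent $1/p$ is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
(A) By Theorems \ref{thm:metric}(A) and \ref{thm:pgw}(A), it suffices to show that Gromov-weak convergence implies convergence in $\rg_p^\V$. Restrict the couplings of Theorem \ref{thm:gpw}(B) to $\{d_n\leq\eta_n\}$. The resulting subcouplings have mass at least $1-\eta_n$ and distortion at most $2\eta_n$.

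(B) The lower bound is \eqref{eq:two}. By continuity, it is enough to prove the upper bound for each $s$ that admits a subcoupling $\pi$ as in \eqref{eq:thompson}. For such $s$,
\[
\diam_p(Y)\leq e^{2s/p}\|d_Y\|_{L^p(\pi\otimes\pi)}\leq e^{2s/p}(\diam_p(X)+ks).
\]
Extend $\pi$ to a coupling $\gamma$. The nonnegative measure $\gamma\otimes\gamma-\pi\otimes\pi$ has marginal at most $(1-e^{-2s})\mu_X\otimes\mu_X$ on $X\times X$, and similarly on $Y\times Y$. Since $|d_X-d_Y|^p\leq d_X^p+d_Y^p$,
\[
\dis_p(\gamma)^p\leq(ks)^p+(1-e^{-2s})(1+e^{2s})(\diam_p(X)+ks)^p.
\]
This gives the upper bound. For optimality, put $B_{1/2}$ and $B_{1/2+t}$ on two points at distance one. Then $s=O(t)$ by \eqref{eq:two}. Any coupling has off-diagonal mass $\theta\in[t,1-t]$ and satisfies $\dis_p^p=2\theta(1-\theta)$. Hence $\gw_p^p\geq2t(1-t)$.
\end{proof}

\begin{example}
Let $X_n$ consist of two points at distance $n$ with the measure $B_{1/n}$. Then $\pgw_p^k(X_n,\star)\leq1/n$, whereas $\gw_p(X_n,\star)\geq1$ for $n\geq2$. This standard outlier example contradicts the case $p<\infty$ of \cite[Theorem 4.8]{chhoa}. The proof there needs control of the $p$-circumradii of $X_n$, which convergence in $\pgw_p^k$ does not provide.
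\end{example}

For general $\cc$, convergence means GW convergence after a $\cc$-small correction.

\begin{proposition}[Convergence Criterion]\label{prop:criterion}
Let $p<\infty$ and $X_n,X\in\Mc$. Then $\rg_p^\cc(X_n,X)\to0$ if and only if there are $\nu_n\in\P(X_n)$ with $\cc(\mu_{X_n},\nu_n)\to0$ and $\gw_p((X_n)_{\nu_n},X)\to0$.
\end{proposition}

\begin{proof}
Sufficiency follows from \eqref{eq:two}. Conversely, choose subcouplings with $\del_\cc(\pi_n)\to0$ and $\dis_p(\pi_n)\to0$, so that $|\pi_n|\to1$. Let $\nu_n$ and $\lambda_n$ be the marginals of $\pi_n/|\pi_n|$. Then $\cc(\mu_{X_n},\nu_n)\to0$ by Lemma \ref{lem:del}(E), and $\gw_p((X_n)_{\nu_n},X_{\lambda_n})\to0$. Finally, $\V(\lambda_n,\mu_X)\to0$ and $X$ is bounded. Any coupling that extends the diagonal copy of $\lambda_n\wedge\mu_X$ therefore shows $\gw_p(X_{\lambda_n},X)\to0$.
\end{proof}

\subsection{Robustness}

\begin{definition}[Robust Metric]
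Let $\bb$ be a divergence. A metric $D$ on $\Mc$ is \define{$\bb$-robust} if for every $\eps>0$ there is $\eta>0$ such that
\[
\bb(\mu,\nu)\leq\eta\quad\Longrightarrow\quad D(X_\mu,X_\nu)\leq\eps
\]
for all compact metric spaces $X$ and all $\mu,\nu\in\P(X)$.
\end{definition}

For finite $D$, the conclusion is equivalent to $|D(Y,X_\mu)-D(Y,X_\nu)|\leq\eps$ for all $Y$, which is the form used in \cite{chhoa}. As there, the bound may not depend on the diameter of $X$. We can now state the main theorem.

\begin{theorem}[Robustness and Topology Determine Each Other]\label{thm:main}
Let $1\leq p<\infty$ and let $\cc$ be a contamination metric.
\begin{enumerate}[(A)]
\item For any divergence $\bb$, the topology $\tau_p^\cc$ is induced by a $\bb$-robust metric if and only if $\cc\preceq\bb$. In that case $\rg_p^\cc$ is such a metric.
\item For any contamination metric $\cc'$, we have $\tau_p^\cc\subset\tau_p^{\cc'}$ if and only if $\cc\preceq\cc'$.
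\end{enumerate}
\end{theorem}

The difficulty is that a failure of $\cc\preceq\bb$ supplies only a sequence of pairs of measures, with no geometry. We must find distances for which one specified deletion collapses the space to a point, although no deletion of small $\cc$-cost does. We obtain them from a separating hyperplane.

Let $F$ be finite, $r:F\to(0,\infty)$ injective and $\lambda\in\P(F)$. Let $S(r,\lambda)$ be the subset $\pm r(F)$ of the real line, with mass $\lambda(x)/2$ at each of $\pm r(x)$. Then
\begin{equation}\label{eq:star}
\gw_p(S(r,\lambda),\star)\leq2\|r\|_{L^p(\lambda)}.
\end{equation}

\begin{lemma}[Separation]\label{lem:separation}
Let $p<\infty$, $\eps>0$ and $\mu\in\P(F)$. Suppose that $u:F\to[0,\infty)$ satisfies $\ell_\mu(u\wedge1)>\eps$. Then there is an injective $r:F\to(0,\infty)$ with
\[
\int r^pu\,d\mu\leq1\qquad\text{and}\qquad\rg_p^\cc(S(r,\mu),\star)\geq\min\Big\{\eps,\ \omega(3/4),\ \frac1{4k}\Big\}.
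\]
\end{lemma}

\begin{proof}
We may assume that $\mu$ has full support, since the values of $r$ at null points do not matter. The map $g\mapsto\overline{g\mu}$ is affine, so by (C2) the nonempty set
\[
G=\{g\in[0,1]^F:\ell_\mu(g)\leq\eps\}
\]
is compact and convex. By Lemma \ref{lem:del}(B), it is disjoint from the closed convex set $H=\{g\in\mathbb{R}^F:g\leq u\}$. Hence some $w\in\mathbb{R}^F$ satisfies $\sup_H\int wg\,d\mu<\min_G\int wg\,d\mu$. The supremum is finite, so $w\geq0$ and the supremum equals $\int wu\,d\mu\geq0$. After rescaling,
\[
\int wu\,d\mu<1\leq\int wg\,d\mu\qquad(g\in G).
\]
A small increase of $w$ makes it positive and injective and preserves both inequalities. Put $r=w^{1/p}$.

A subcoupling of $S(r,\mu)$ and $\star$ is a measure $m$ dominated by the measure of $S(r,\mu)$. Suppose $\del_\cc(m)<\min\{\eps,\omega(3/4)\}$. Lemma \ref{lem:del}(C) gives $|m|>3/4$, so each half-line has $m$-mass at least $1/4$. By Lemma \ref{lem:del}(A), the map $\pm r(x)\mapsto x$ sends $m$ to $g\mu$ for some $g\in G$. Pairing each point with the opposite half-line gives
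\[
\dis_p(m)^p=\iint|z-z'|^p\,dm\,dm\geq\frac14\int|z|^p\,dm=\frac14\int wg\,d\mu\geq\frac14.
\]
Thus $\dis_p(m)\geq1/4$, which proves the lemma.
\end{proof}

\begin{lemma}[Reduction to Finite Sets]\label{lem:finite}
Let $\bb$ be a symmetric divergence with $\cc\not\preceq\bb$. There are $\eps>0$, finite sets $F_n$, measures $\mu_n,\nu_n\in\P(F_n)$ and functions $f_n:F_n\to[0,1]$ such that
\[
\bb(\mu_n,\nu_n)\to0,\qquad f_n\mu_n=\mu_n\wedge\nu_n,\qquad\ell_{\mu_n}(f_n)>2\eps.
\]
\end{lemma}

\begin{proof}
Choose $\eps>0$ and pairs with $\bb(\mu_n,\nu_n)\to0$ and $\cc(\mu_n,\nu_n)>8\eps$. By (C1) and data processing for $\bb$, we may take them on finite sets. By Lemma \ref{lem:del}(D), one of $\bar\cc(\mu_n,\mu_n\wedge\nu_n)$ and $\bar\cc(\nu_n,\mu_n\wedge\nu_n)$ exceeds $2\eps$. Interchange $\mu_n$ and $\nu_n$ if necessary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Sufficiency in (A) follows from \eqref{eq:two}, and sufficiency in (B) from \eqref{eq:easy}. For necessity, we prove that $\cc\preceq\bb$ whenever there is a $\bb$-robust metric $D$ such that, for all sequences of finite spaces,
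\begin{equation}\label{eq:chain}
\gw_p(X_n,\star)\to0\ \Longrightarrow\ D(X_n,\star)\to0\ \Longrightarrow\ \rg_p^\cc(X_n,\star)\to0.
\end{equation}
Every metric inducing $\tau_p^\cc$ satisfies \eqref{eq:chain}, so this gives (A). Taking $D=\rg_p^{\cc'}$ and $\bb=\cc'$ gives (B).

First we replace $\bb$ by a metric. Define
\[
\sens(\mu,\nu)=\sup D(Z_{K\mu},Z_{K\nu}),
\]
where the supremum runs over finite metric spaces $Z$ and Markov kernels $K$ into $Z$. This is a symmetric divergence that satisfies the triangle inequality. If $\mu(A)\neq\nu(A)$, some kernel maps $(\mu,\nu)$ to $(B_{\mu(A)/2},B_{\nu(A)/2})$, and these measures define non-isomorphic spaces. So $\sens$ is a monotone metric and Lemma \ref{lem:del} applies to it. Robustness of $D$ and data processing for $\bb$ give $\sens\preceq\bb$. It remains to prove $\cc\preceq\sens$.

Suppose this fails, and apply Lemma \ref{lem:finite} to $\sens$. Choose integers $N_n\to\infty$ with $N_n\sens(\mu_n,\nu_n)\to0$. We drop the index $n$ from $\mu,\nu,f,N$, and $\ell$ and $\omega$ continue to refer to $\cc$. Put $u=Nf^N$. Then
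\[
f=(u/N)^{1/N}\geq N^{-1/N}(u\wedge1),
\]
so Lemma \ref{lem:del}(B),(C) yields
\[
2\eps<\ell_\mu(f)\leq\omega(N^{-1/N})+\ell_\mu(u\wedge1).
\]
By (C3), we have $\ell_\mu(u\wedge1)>\eps$ for large $n$. Lemma \ref{lem:separation} provides $r$ such that $\int r^pf^N\,d\mu\leq1/N$, while $X_n=S(r,\mu)$ stays at a positive $\rg_p^\cc$-distance from $\star$, uniformly in $n$.

We claim that nevertheless $D(X_n,\star)\to0$. Lemma \ref{lem:del}(B),(D), applied to $\sens$, gives
\[
\bar\sens(\mu,f^N\mu)\leq N\bar\sens(\mu,\mu\wedge\nu)\leq N\sens(\mu,\nu)\to0.
\]
By part (C) of that lemma, $|f^N\mu|\geq1/2$ for large $n$. By part (E), the probability measure $\lambda=f^N\mu/|f^N\mu|$ satisfies $\sens(\mu,\lambda)\to0$. Put $X_n'=S(r,\lambda)$. The measures of $X_n$ and $X_n'$ are the images of $\mu$ and $\lambda$ under one kernel, so $D(X_n,X_n')\leq\sens(\mu,\lambda)\to0$. Also, \eqref{eq:star} gives
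\[
\gw_p(X_n',\star)\leq2(2/N)^{1/p}\to0.
\]
The first implication in \eqref{eq:chain} and the triangle inequality prove the claim. The second implication then gives $\rg_p^\cc(X_n,\star)\to0$, a contradiction.
\end{proof}

\begin{corollary}[Exact Robustness of the GW Topology]\label{cor:main}
Let $1\leq p<\infty$.
\begin{enumerate}[(A)]
\item The $\gw_p$ topology on $\Mc$ is induced by a $\bb$-robust metric if and only if $\T\preceq\bb$.
\item The Gromov-weak topology on $\Mc$ is induced by a $\bb$-robust metric if and only if $\V\preceq\bb$.
\item The topologies $\tau_p^{\T_\alpha}$, $0<\alpha\leq1$, increase strictly with $\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (A) and (B) combine Theorems \ref{thm:extremes} and \ref{thm:main}. For (C), let $\alpha<\beta$. By Example \ref{ex:metrics} and Theorem \ref{thm:main}(B), it suffices to show $\T_\beta\not\preceq\T_\alpha$. Put $x=e^{-n}$ and $y=e^{-n-n^{1-\beta}}$, so that $\T(B_x,B_y)=n^{1-\beta}$. Testing with the indicator of $\{1\}$ gives
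\[
\T_\beta(B_x,B_y)\geq(1+n+n^{1-\beta})^\beta-(1+n)^\beta\to\beta.
\]
Now consider any test function $\phi$. If $\phi(0)\geq\sqrt x$, its two integrals are at least $\sqrt x/2$ and differ by at most $x$. Their images under $h_\alpha$ then differ by at most $2\sqrt x$. Otherwise both integrals are at most $2\sqrt x$, and the mean value theorem bounds the difference by $(n/2)^{\alpha-1}n^{1-\beta}$. Hence $\T_\alpha(B_x,B_y)\to0$.
\end{proof}

\begin{remark}
The pairs $(\mu,\nu)=(B_{2/n},B_{1/n})$ show that $\T\preceq\bb$ fails for total variation, relative entropy and every R\'enyi divergence of finite order. It also fails for $\bb_0(\mu,\nu)=\inf\{\eps\geq0:\nu\leq(1+\eps)\mu\}$. So no metric satisfies the conclusions of both Theorem 4.8 and Corollary 4.12 of \cite{chhoa}.

If one keeps the GW topology, $\rg_p^\T$ is robust against every divergence for which this is possible. For $\nu=(1-\delta)\mu+\delta\mu'$ with $\mu'\leq L\mu$, $L\geq3$ and $\delta\leq1/2$, we have $\T(\mu,\nu)\leq(L-1)\delta$. In this range $\rg_p^\T$ meets the bound of \cite[Corollary 4.13]{chhoa}.

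If instead one keeps $\bb_0$-robustness, comparison with the normalization of $\mu\wedge\nu$ shows that the metric is $\V$-robust. If it is also continuous for $\gw_p$, Proposition \ref{prop:criterion} shows that its topology is contained in the Gromov-weak topology. The metric $\rg_p^\V$ attains this bound.
\end{remark}

\subsection{Dependence on the Exponent}

It remains to compare different values of $p$. For finite exponents the answer involves the symmetrized chi-square divergence
\[
\chi(\mu,\nu)=\int\Big(\frac{d\nu}{d\mu}-1\Big)^2d\mu+\int\Big(\frac{d\mu}{d\nu}-1\Big)^2d\nu,
\]
which is $\infty$ unless the measures are equivalent. For $p=\infty$ we need \define{measured Gromov-Hausdorff convergence} in $\Mc$. This means that the supports embed isometrically in one metric space, where they converge in Hausdorff distance and the measures converge weakly.

\begin{theorem}[Classification Across Exponents]\label{thm:exponent}
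\leavevmode
\begin{enumerate}[(A)]
\item For $1\leq p<q<\infty$, we have $\tau_p^{\cc'}=\tau_q^\cc$ if and only if $\cc'\sim\cc$ and $\cc\preceq\chi$.
\item If $\cc\sim\V$, then $\tau_\infty^\cc$ is the Gromov-weak topology. Otherwise it is the measured Gromov-Hausdorff topology, which differs from every $\tau_p^{\cc'}$ with $p<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(A) We prove two claims. The first is that $\cc\preceq\chi$ makes $\tau_q^\cc$ independent of $q<\infty$. The second is that $\tau_q^\cc\subset\tau_p^\T$ for some $p<q<\infty$ forces $\cc\preceq\chi$. Sufficiency follows from the first claim and \eqref{eq:easy}. For necessity, $\tau_q^\cc=\tau_p^{\cc'}\subset\tau_p^\T$ gives $\cc\preceq\chi$. Then $\tau_p^\cc=\tau_p^{\cc'}$, and Theorem \ref{thm:main}(B) gives $\cc\sim\cc'$.

For the first claim, assume $\cc\preceq\chi$. Let $0<f\leq1$, $I=\int(1/f-1)\,d\mu$ and $\eta=\int(1-f)\,d\mu\leq I$. Then
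\[
\chi(\bar\mu,\overline{f\mu})=\frac12\int(1-f)^2\Big(1+\frac1f\Big)d\mu+\frac{\eta^2}2\Big(1+\frac1{1+\eta}\Big)\leq\frac I2+I^2.
\]
So $I\to0$ implies $\ell_\mu(f)\to0$. By \eqref{eq:easy}, \eqref{eq:two} and Proposition \ref{prop:criterion}, it suffices to show that $\gw_1(X_n,X)\to0$ implies $\rg_q^\cc(X_n,X)\to0$. Write $X_n=(X_n,d_n,\mu_n)$, choose couplings with $\dis_1(\pi_n)\to0$, and fix $\rho$ larger than the diameter of $X$. Put
\[
e_n(y)=\int d_n(y,y')\,d\mu_n(y'),\qquad f_n=\frac{\rho}{\max\{\rho,e_n\}}.
\]
For every $x\in X$ we have $e_n(y)-\rho\leq\int|d_n(y,y')-d_X(x,x')|\,d\pi_n(y',x')$. Hence
\[
\int(1/f_n-1)\,d\mu_n=\rho^{-1}\int(e_n-\rho)_+\,d\mu_n\leq\dis_1(\pi_n)/\rho\to0,
\]
and so $\ell_{\mu_n}(f_n)\to0$. Fix an integer $M\geq q$ and let $\pi_n'=f_n(y)^M\pi_n$. Lemma \ref{lem:del}(B) and data processing along the disintegration of $\pi_n$ give $\del_\cc(\pi_n')\leq M\ell_{\mu_n}(f_n)\to0$. Since $d_n(y,y')\leq e_n(y)+e_n(y')$, we have $f_n(y)f_n(y')|d_n-d_X|\leq2\rho$. Therefore $\dis_q(\pi_n')^q\leq(2\rho)^{q-1}\dis_1(\pi_n)\to0$, which proves the first claim.

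For the second, suppose $\cc\not\preceq\chi$ and apply Lemma \ref{lem:finite} to $\chi$. Discarding finitely many indices and all null points, we have $f_n>0$ and
\[
\int\frac{(1-f_n)^2}{f_n}\,d\mu_n\leq\chi(\mu_n,\nu_n)\to0.
\]
Choose $\theta\in(0,1)$ with $\omega(\theta)\leq\eps$ and an integer $M\geq p/(q-p)$. Define $u_n=f_n^{1/M}$ on $\{f_n\leq\theta\}$ and $u_n=n$ elsewhere. Then $f_n\geq\theta(u_n\wedge1)^M$, so Lemma \ref{lem:del}(B),(C) gives $\ell_{\mu_n}(u_n\wedge1)>\eps/M$. Moreover,
\[
\int u_n^{-M}\,d\mu_n\leq n^{-M}+(1-\theta)^{-2}\chi(\mu_n,\nu_n)\to0.
\]
Lemma \ref{lem:separation} with exponent $q$ gives $r_n$ such that $\int r_n^qu_n\,d\mu_n\leq1$ and $S(r_n,\mu_n)\not\to\star$ in $\tau_q^\cc$. However, the inequalities of H\"older and Jensen give
\[
\int r_n^p\,d\mu_n\leq\Big(\int r_n^qu_n\,d\mu_n\Big)^{p/q}\Big(\int u_n^{-p/(q-p)}\,d\mu_n\Big)^{1-p/q}\to0.
\]
By \eqref{eq:star}, $S(r_n,\mu_n)\to\star$ in $\tau_p^\T$. This proves the second claim.

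(B) The case $\cc\sim\V$ follows from \eqref{eq:easy} and Theorem \ref{thm:extremes}(A). Assume $\cc\not\sim\V$ and put $\kappa=\inf_{0<t<1}\cc(B_t,B_0)$. If $\V(\mu,\nu)\leq2t<2$, then $\mu$ and $\nu$ both dominate $(1-t)\lambda$, where $\lambda$ is the normalization of $\mu\wedge\nu$. So $(\mu,\lambda)$ and $(\nu,\lambda)$ are images of $(B_t,B_0)$ under Markov kernels, and $\cc(\mu,\nu)\leq2\cc(B_t,B_0)$. Thus $\kappa=0$ would imply $\cc\sim\V$, and we conclude that $\kappa>0$.

If $m\leq\mu$ and $m(A)=0<\mu(A)$, the indicator of $A$ maps $(\bar\mu,\bar m)$ to $(B_{\mu(A)/2},B_0)$. Hence $\bar\cc(\mu,m)<\kappa$ forces $m$ and $\mu$ to have the same support.

Let $X_n,X$ be compact and fully supported, with $\rg_\infty^\cc(X_n,X)\to0$. For large $n$ there are subcouplings with $\del_\cc(\pi_n)<\kappa$, $|\pi_n|\to1$ and $\dis_\infty(\pi_n)<\eta_n\to0$. The compact support $C_n$ of $\pi_n$ projects onto both factors. By continuity, $|d_{X_n}-d_X|\leq\eta_n$ on $C_n\times C_n$. Extend the metrics to $X\sqcup\bigsqcup_nX_n$ in the usual way: set
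\[
d(y,x)=\inf_{(y',x')\in C_n}\big(d_{X_n}(y,y')+\eta_n+d_X(x',x)\big)\qquad(y\in X_n,\ x\in X),
\]
and measure distances between different $X_n$ through $X$. The Hausdorff distance from $X_n$ to $X$ is at most $\eta_n$. Since $\pi_n$ moves mass $|\pi_n|\to1$ by $\eta_n$, the measures converge weakly.

Conversely, suppose $X_n\to X$ in the measured Gromov-Hausdorff sense, inside a common space. Fix $\eta>0$ and a finite $\eta$-net $(x_i)$ of $X$. Put
\[
\psi_i=(3\eta-d(\cdot,x_i))_+,\qquad\phi_i=\frac{\psi_i}{\max\{\eta,\sum_j\psi_j\}}.
\]
The $\phi_i$ are bounded and continuous. They sum to one on the $\eta$-neighborhood of $X$, and hence on $X_n$ for large $n$. We have $b_{i,n}:=\int\phi_i\,d\mu_{X_n}\to b_i:=\int\phi_i\,d\mu_X>0$. The subcouplings
\[
\pi_n=\sum_i\frac{(\phi_i\mu_{X_n})\otimes(\phi_i\mu_X)}{\max\{b_{i,n},b_i\}}
\]
have marginal densities tending uniformly to one, and $\dis_\infty(\pi_n)\leq12\eta$. Since $\eta$ is arbitrary, $\rg_\infty^\T(X_n,X)\to0$. By \eqref{eq:sandwich} and \eqref{eq:easy}, $\rg_\infty^\cc(X_n,X)\to0$ as well.

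Finally, two points at distance one with the measure $B_{1/n}$ converge to $\star$ in $\gw_p$ for $p<\infty$, and hence in every $\tau_p^{\cc'}$. They do not converge to $\star$ in the measured Gromov-Hausdorff sense.
\end{proof}

\end{document}
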